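# Minimax Rates for Federated Composite Saddle Point Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saddle point problems with constraints or non-smooth regularizers arise often in federated learning, but their optimal convergence rate has remained unknown. We determine it up to an absolute constant in high-dimensional Euclidean space, for every level of client heterogeneity. The upper bound comes from a variant of federated dual extrapolation that averages entire local trajectories in the dual space. It needs no gradient bound, extends to non-Euclidean geometry, and improves the dependence on the number of rounds $R$ from $R^{-1/2}$ (Bai and Bullins) and $R^{-2/3}$ (Wang and Kale) to $R^{-1}$ in the communication term. The lower bound covers all randomized algorithms, uses bounded noise, and loses no logarithm in the number of clients. Its proof also confirms a conjecture of Woodworth, Bullins, Shamir and Srebro on smooth convex optimization with intermittent communication.

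## 1 Introduction

Robust training, matrix games and constrained learning all lead to convex-concave saddle point problems (SPP), often with a regularizer that promotes sparsity or low rank. In federated learning (FL), $M$ clients solve such a problem in $R$ communication rounds, taking $K$ local steps per round.

Bai and Bullins (2023) gave the first guarantee for composite SPP in this model. Their algorithm, FeDualEx, reaches an expected duality gap of order

$$
\frac{\beta^2B}{KR}+\frac{\beta^{1/2}G^{1/2}B^{3/4}}{K^{1/4}R^{3/4}}+\frac{\sigma\sqrt B}{\sqrt{MKR}}+\frac{\beta^{1/2}G^{1/2}B}{\sqrt R}.
$$

Here $\beta$ is the smoothness, $B$ the Bregman diameter, $\sigma^2$ the variance and $G$ a bound on the stochastic gradients. Wang and Kale (2026) reduced the last term to order $R^{-2/3}$. For unconstrained Euclidean problems with identical clients, Novoselov et al. (2026) located the optimal rate within a factor of $\log(2M)$.

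Let $\zeta$ bound the difference between each client's gradient and the global gradient. We show that the Euclidean minimax rate for composite SPP is

$$
\Theta\left(\frac{\beta B}{KR}+\frac{\sigma\sqrt B}{\sqrt{MKR}}+\min\left\{\frac{\beta B}{R},\ \frac{\sigma\sqrt B}{\sqrt{KR}}+\frac{\zeta\sqrt B}{R}\right\}\right).
$$

| Work | Term added to $\frac1{KR}+\frac{\sigma}{\sqrt{MKR}}$ | Setting | Matching lower bound |
|---|---|---|---|
| Bai and Bullins (2023) | $R^{-1/2}$ | composite, bounded gradients | none |
| Wang and Kale (2026) | $R^{-2/3}$ | composite, bounded gradients | none |
| Novoselov et al. (2026) | $\min\{\frac1R,\frac{\sigma}{\sqrt{KR}}\}$ | unconstrained, $\zeta=0$ | within $\log(2M)$ |
| **This paper** | $\min\{\frac1R,\frac{\sigma}{\sqrt{KR}}+\frac{\zeta}{R}\}$ | composite, any $\zeta$ | **within a constant** |

*Table 1: Euclidean rates with $\beta=B=1$, and with $G=1$ in the first two rows.*

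**Our Contributions:**

- We give an algorithm for composite SPP that attains this rate with heterogeneous clients and no gradient bound. For identical clients, the guarantee holds in any norm with no additional geometric factor (Theorem 1).
- We prove the matching lower bound for arbitrary randomized algorithms, even with almost surely bounded noise (Theorem 2).
- We remove the $\log^2M$ factor from the convex lower bound of Woodworth et al. (2021), as they conjectured was possible (Theorem 3).

## 2 Related Work

Our local steps are those of FeDualEx. That method combines dual extrapolation (Nesterov, 2007), the generalized Bregman divergence (Flammarion and Bach, 2017) and dual aggregation (Yuan et al., 2021). We correct for heterogeneity with a multiplier update of the kind used in FedPD (Zhang et al., 2021) and FedDyn (Acar et al., 2021).

Communication terms of order $1/R$ that do not involve smoothness are known from sliding methods for non-smooth minimization (Lan et al., 2020) and non-smooth SPP (Kuruzov et al., 2022). We obtain such a term, proportional to $\zeta$, together with the smooth rate $\beta B/(KR)$. Kovalev et al. (2022) study a different notion of similarity, in which gradient differences have a small Lipschitz constant.

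For identical clients in Euclidean space, our upper bound equals the better of the minibatch and single-client rates of stochastic mirror prox (Juditsky et al., 2011). That special case of the upper bound is not new. Novoselov et al. (2026, Theorem 4.2) prove it optimal within $\log(2M)$ for monotone variational inequalities. On bounded domains, Dvinskikh et al. (2026) prove a lower bound of order $\min\{\beta B/(R\log(eM)),\sigma^2/(\beta KR)\}$ for zero-respecting algorithms.

These lower bounds, like that of Woodworth et al. (2021), use an oracle that occasionally reveals the next direction of a hidden chain (Arjevani et al., 2023). The luckiest client can then advance by about $\log M$ directions per round. Our construction prevents this.

We reuse bilinear chains (see Ouyang and Xu, 2021), the splitting of links between clients (Arjevani and Shamir, 2015), and random embeddings with a soft projection (Carmon et al., 2020). Our gate is related in spirit to the wall function of Bubeck et al. (2019), which also hides information from poorly correlated queries.

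## 3 Preliminaries and Definitions

**Notations.** We write $\operatorname{avg}_m$ for $\frac1M\sum_{m=1}^M$. The variables $x$ and $y$ lie in finite-dimensional spaces with arbitrary norms. For $z=(x,y)$ we put $\|z\|^2=\|x\|^2+\|y\|^2$, with dual norm $\|\cdot\|_*$. This product form is needed only when $\zeta>0$.

Choose coordinates in which $\|\cdot\|_2\le\|\cdot\|\le\kappa\|\cdot\|_2$, and set $\kappa_R=\min\{\kappa,\sqrt R\}$. In Euclidean space, $\kappa_R=1$.

### 3.1 Composite Saddle Point Optimization

**Definition 1 (Composite SPP).** For compact convex sets $\mathcal X,\mathcal Y$ and $f=\operatorname{avg}_mf_m$, the problem is

$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \phi(x,y)=f(x,y)+\psi_1(x)-\psi_2(y).
$$

The error of $\hat z$ is $\operatorname{Gap}(\hat z)=\max_{y\in\mathcal Y}\phi(\hat x,y)-\min_{x\in\mathcal X}\phi(x,\hat y)$.

We write $\mathcal Z=\mathcal X\times\mathcal Y$, $\psi(z)=\psi_1(x)+\psi_2(y)$, $g_m=(\nabla_xf_m,-\nabla_yf_m)$ and $g=\operatorname{avg}_mg_m$.

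### 3.2 Generalized Bregman Divergence

We keep the accumulated weight of the regularizer alongside the dual variable, so that iterates from different times can be averaged.

**Definition 2 (Dual State).** Let $\ell$ be a distance-generating function. For a state $\theta=(\omega,t)$ with $t\ge0$, define

$$
\Psi_\theta(z)=\ell(z)+t\psi(z)-\langle\omega,z\rangle,\qquad P(\theta)=\arg\min_{\mathcal Z}\Psi_\theta,\qquad V_\theta(z)=\Psi_\theta(z)-\Psi_\theta(P(\theta)).
$$

The function $V_\theta$ is the generalized Bregman divergence. For a dual vector $\delta$ and step size $\eta$, we abbreviate

$$
\theta+\delta=(\omega+\delta,t),\qquad \theta\ominus\delta=(\omega-\eta\delta,t+\eta).
$$

### 3.3 Federated Learning

In each round, client $m$ makes $2K$ sequential calls to an oracle $g_m(z;\xi)$, each with a fresh independent sample. This is the budget of $K$ steps of FeDualEx.

A query may be any measurable function of a shared random seed, all replies from earlier rounds, and the client's own earlier replies in the current round. The output $\hat z\in\mathcal Z$ may depend on the seed and all replies. The algorithm knows $\mathcal Z$, $\psi$, $\ell$ and the problem parameters.

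## 4 Averaged Dual Extrapolation (AveDualEx)

### 4.1 The AveDualEx Algorithm

The analysis of FeDualEx bounds client drift by adding up gradient norms, which is how $G$ enters the rate. We instead let each client send the average of all its dual states in the round. This produces a negative term in the analysis that controls the drift. That term also pays for a multiplier update that pulls the clients toward agreement.

**Algorithm 1 (AveDualEx).** Set $\theta_0=(0,0)$, $\lambda_0^m=0$ and $c_k=\frac{K-k}{K+1}$, so that $\sum_{k<K}c_k=K/2$.

*Local schedule.* For $r=0,\dots,R-1$:

1. Client $m$ starts from $\theta^m_{r,0}=\theta_r$. For $k=0,\dots,K-1$, it computes
$$
\begin{aligned}
z^m_{r,k}&=P(\theta^m_{r,k}),\\
z^m_{r,k+1/2}&=P\big(\theta^m_{r,k}\ominus[g_m(z^m_{r,k};\xi^m_{r,k})+\lambda^m_r]\big),\\
\theta^m_{r,k+1}&=\theta^m_{r,k}\ominus[g_m(z^m_{r,k+1/2};\xi^m_{r,k+1/2})+\lambda^m_r].
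\end{aligned}
$$
2. It sends $\bar\theta^m_r=\frac1{K+1}\sum_{k=0}^K\theta^m_{r,k}$ and $\bar z^m_r=\frac2K\sum_{k<K}c_kz^m_{r,k+1/2}$.
3. The server broadcasts $\theta_{r+1}=\operatorname{avg}_m\bar\theta_r^m$ and $\bar z_r=\operatorname{avg}_m\bar z^m_r$.
4. Client $m$ sets $e_r^m=\bar z^m_r-\bar z_r$ and $\lambda^m_{r+1}=\lambda^m_r+e^m_r/(32\eta K)$.

Return $\hat z=\frac1R\sum_r\bar z_r$.

*Pooled schedule.* Run one shared copy of the recursion in Step 1 for $\lceil R/2\rceil$ steps, with no multiplier. Each operator evaluation is the mean of all $2MK$ replies in one round. Return the mean of the half-iterates. The final evaluation does not affect the output, so $R$ rounds suffice.

### 4.2 Convergence Analysis of AveDualEx

**Assumptions.** For all $m$ and all $z,z'\in\mathcal Z$:

- **a.** $f_m$ is convex in $x$ and concave in $y$.
- **b.** $\psi_1$ and $\psi_2$ are finite, lower semicontinuous and convex on their domains $\mathcal X$ and $\mathcal Y$.
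- **c.** $\|g_m(z)-g_m(z')\|_*\le\beta\|z-z'\|$.
- **d.** $\mathbb Eg_m(z;\xi)=g_m(z)$ and $\mathbb E\|g_m(z;\xi)-g_m(z)\|_*^2\le\sigma^2$.
- **e.** $\|g_m(z)-g(z)\|_*\le\zeta$.
- **f.** $\ell$ is continuous and $1$-strongly convex on $\mathcal Z$, and $\max_{\mathcal Z}\ell-\min_{\mathcal Z}\ell\le B$.

A Bregman diameter of at most $B$ gives the bound in (f) after subtracting a linear function from $\ell$.

**Theorem 1 (Main).** *Under the assumptions, the local schedule with $\eta=\min\{\frac1{2\beta},\frac{\sqrt B}{\sigma\sqrt{KR}},\frac{\sqrt B}{3K\kappa_R\zeta}\}$ satisfies*

$$
\mathbb E\operatorname{Gap}(\hat z)\le\frac{8\beta B}{KR}+\frac{9\sigma\sqrt B}{\sqrt{KR}}+\frac{23\kappa_R\zeta\sqrt B}{R}.\tag{1}
$$

*The pooled schedule with $\eta=\min\{\frac1{2\beta},\frac{\sqrt{BMK}}{\sigma\sqrt R}\}$ satisfies*

$$
\mathbb E\operatorname{Gap}(\hat z)\le\frac{8\beta B}{R}+\frac{6\sigma\sqrt B}{\sqrt{MKR}}.\tag{2}
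$$

*Running the schedule with the smaller bound therefore gives $\mathbb E\operatorname{Gap}(\hat z)\le23\mathcal E$, where*

$$
\mathcal E=\frac{\beta B}{KR}+\frac{\sigma\sqrt B}{\sqrt{MKR}}+\min\left\{\frac{\beta B}{R},\ \frac{\sigma\sqrt B}{\sqrt{KR}}+\frac{\kappa_R\zeta\sqrt B}{R}\right\}.\tag{3}
$$

If stochastic gradients are bounded by $G$, we may take $\sigma,\zeta\le2G$. In every geometry, the minimum in (3) is then at most

$$
\min\left\{\frac{\beta B}R,\frac{4G\sqrt B}{\sqrt R}\right\}\le\frac{(16\beta G^2B^2)^{1/3}}{R^{2/3}}.
$$

Thus the bound is never worse in order than the $R^{-2/3}$ rate, and its communication term decays as $1/R$. When $\zeta=0$, the whole bound also vanishes as $K\to\infty$, which the first two bounds in Table 1 do not.

The local schedule can also beat both minibatching and using a single client. For example, take Euclidean space with $\beta=B=1$, $\zeta=1/K$ and $\sigma\le1/\sqrt{KR}$. Then (1) is $O(1/(KR))$. Minibatching guarantees $O(1/R)$, and a single client can have a bias of order $1/K$.

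**Outline of Proof Technique.** Two lemmas carry the argument. The first is a composite form of the bias-variance identity for Bregman divergences (Banerjee et al., 2005).

**Lemma 1 (Averaging Dual States).** *If $\bar\theta=\frac1n\sum_{i=1}^n\theta_i$, then for all $z\in\mathcal Z$,*

$$
\frac1n\sum_iV_{\theta_i}(z)=V_{\bar\theta}(z)+\frac1n\sum_iV_{\theta_i}(P(\bar\theta)).
$$

Applied to all states in a round, the last sum controls the spread of the iterates across both clients and time.

Let $\phi_m=f_m+\psi_1-\psi_2$ and $\Phi_m(z';z)=\phi_m(x',y)-\phi_m(x,y')$. Let $\varepsilon^m_{r,k}$ and $\varepsilon^m_{r,k+1/2}$ be the errors of the two oracle replies in a local step.

**Lemma 2 (Per-round Progress).** *For $\eta\le1/(2\beta)$, the local schedule satisfies, for all $z\in\mathcal Z$,*

$$
\frac{\eta K}2\operatorname{avg}_m\big[\Phi_m(\bar z^m_r;z)+\langle\lambda^m_r,e^m_r\rangle\big]\le V_{\theta_r}(z)-V_{\theta_{r+1}}(z)-\frac1{64}\operatorname{avg}_m\|e^m_r\|^2+\mathcal N_r(z),
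$$

*where*

$$
\mathcal N_r(z)=\operatorname{avg}_m\sum_{k<K}c_k\Big[\eta^2\|\varepsilon^m_{r,k+1/2}-\varepsilon^m_{r,k}\|_*^2+\eta\langle\varepsilon^m_{r,k+1/2},z-z^m_{r,k+1/2}\rangle\Big].
$$

After summing over rounds, the multiplier terms control the accumulated disagreement $\sum_re_r^m$. We then need to compare $f_m$ with $f$ only once, at the final averages. Appendix B gives the full proof.

## 5 Matching Lower Bounds

All norms in this section are Euclidean, and $c>0$ is an absolute constant. The hard functions are defined on the whole space, and the algorithm may query them anywhere.

### 5.1 Saddle Point Optimization

**Theorem 2.** *Let $\beta,B,\sigma>0$, $\zeta\ge0$, $M\ge2$ and $K,R\ge1$. There are Euclidean balls $\mathcal X,\mathcal Y$ of finite dimension such that every algorithm has an instance satisfying the assumptions, with $\psi=0$ and $\ell=\frac12\|\cdot\|^2$, on which*

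$$
\mathbb E\operatorname{Gap}(\hat z)\ge c\,\mathcal E.
$$

*Almost surely, the oracle error has norm at most $\sigma$, and $\|g_m(z;\xi)\|\le\max\{\sigma,\beta\sqrt B\}$ on $\mathcal Z$. If $\zeta=0$, all clients share one oracle.*

In particular, the gradient bound assumed by Bai and Bullins does not change the minimax rate when $G\ge\max\{\sigma,\beta\sqrt B\}$.

**Outline of Proof Technique.** We replace each coordinate of a chain by a block containing a hidden direction, and cover that block with Gaussian noise. A gate keeps the next block invisible until a query has constant correlation with the hidden direction. The chance that a client finds such a query within one round is exponentially small in the block dimension. Enlarging the blocks therefore absorbs the union bound over clients without lengthening the chain.

Let $u=(u_1,\dots,u_N)$ with $u_j=(p_j,q_j)\in\mathbb R^n\times\mathbb R^n$, and let $v_1,\dots,v_N\in\mathbb R^n$ be unit vectors. Write

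$$
s_j=(a_j,b_j)=(\langle v_j,p_j\rangle,\langle v_j,q_j\rangle),\qquad w_j=(w_j^x,w_j^y)=(p_j-a_jv_j,\ q_j-b_jv_j).
$$

Call $u_j$ *aligned* if $|a_j|>\frac12\|p_j\|$ or $|b_j|>\frac12\|q_j\|$. The zero block is unaligned.

**Definition 3 (Gated Chain).** Let $N$ be even, $L,\rho\ge1$ and $\Delta\ge\frac12$. A gated chain assigns to every $n\ge2$ and every $v_1,\dots,v_N$ a function

$$
h(u)=H_0(u_1)+\sum_{j=1}^{N-1}H_j(u_j,u_{j+1})+H_N(u_N)
$$

with the following properties.

- **(C1)** Each link $H_j$ is convex in $p$ and concave in $q$. Its gradient is $L$-Lipschitz and has norm at most $L$. It depends on the vectors $v_i$ only through the pairs $s_i$ of its own arguments.
- **(C2)** For $j\ge1$, $\nabla H_j$ vanishes at the origin. For $1\le j<N$, $\nabla_{u_{j+1}}H_j(u_j,0)=0$ whenever $u_j$ is unaligned.
- **(C3)** $h$ has a global saddle point $u^*=(p^*,q^*)$ with $\|u^*\|\le\rho$. If $u_j=0$ for all $j>N/2$, then $h(p,q^*)-h(p^*,q)\ge\Delta$.

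**Lemma 3 (Existence of Gated Chains).** *For an absolute constant $L$ and every even $N$, there is a gated chain with $\rho=\sqrt{2N}$ and $\Delta=\frac12$. There is also one that is independent of $q$, with $\rho=2N^{3/2}$ and $\Delta=\frac34N$.*

**Lemma 4 (Hardness of Gated Chains).** *Fix a gated chain and $\sigma_0>0$. Suppose that one of the following holds:*

- *(i) $N=4KR$;*
- *(ii) $N=4R$ and $M\ge2$;*
- *(iii) $N=2R$ and $\sigma_0\ge128L\sqrt K$.*

*In some finite dimension, let $\mathcal X,\mathcal Y$ be the centered balls of radius $3\rho$ and let $\psi=0$. Every algorithm, even one whose output may leave $\mathcal Z$, then has an instance with $\mathbb E\operatorname{Gap}(\hat z)\ge\Delta/4$ such that:*

- *each $f_m$ is convex-concave, $g_m$ is $8L$-Lipschitz, and $\|g_m\|\le7L\sqrt N$ on $\mathcal Z$;*
- *$f$ has a global saddle point of norm at most $2\rho$;*
- *the oracles are unbiased, with error at most $\sigma_0$ almost surely;*
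- *all clients share one oracle in (i) and (iii), and $\|g_m-g\|\le4L\sqrt N$ in (ii).*

The saddle point is interior, so these instances are equally hard as unconstrained problems with the gap measured over $\mathcal Z$. Appendix C contains the proofs.

### 5.2 Convex Optimization

Consider identical clients minimizing a $\beta$-smooth convex function with a minimizer of norm at most $D$. For $M\ge2$, Woodworth et al. (2021, Theorem 1) prove a lower bound of order

$$
\frac{\beta D^2}{K^2R^2}+\min\left\{\frac{\sigma D}{\sqrt{MKR}},\beta D^2\right\}+\min\left\{\frac{\beta D^2}{R^2\log^2M},\frac{\sigma D}{\sqrt{KR}}\right\}.
$$

They match it up to the factor $\log^2M$ using accelerated SGD, and conjecture that this factor can be removed.

**Theorem 3.** *Let $\beta,D,\sigma>0$ and $M,K,R\ge1$. In some finite dimension, every algorithm has an unconstrained instance of this problem, with oracle error at most $\sigma$ almost surely, on which*

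$$
\mathbb Ef(\hat x)-\min f\ge c\min\left\{\frac{\beta D^2}{R^2},\frac{\sigma D}{\sqrt{KR}}\right\}.
$$

Together with the first two terms of their bound, this proves the conjecture.

## 6 Conclusion and Future Work

Theorems 1 and 2 give the dimension-free Euclidean minimax rate of stochastic federated composite SPP at every level of heterogeneity. Theorem 3 closes the corresponding gap for smooth convex minimization with identical clients.

Our lower bounds require $\sigma>0$ and a dimension that grows with $M$, $K$ and $R$. We have not determined the exact rate under an additional gradient bound $G\ll\beta\sqrt B$. It is also open whether the factor $\kappa_R$ is necessary for heterogeneous clients in non-Euclidean geometry.

# Appendices

Appendix A collects facts about dual states. Appendix B proves the upper bound, and Appendix C proves the lower bounds.

## A Additional Technical Lemmas

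The function $\ell+t\psi$ is $1$-strongly convex on $\mathcal Z$. Its conjugate is therefore $1$-smooth in the dual norm, with gradient $P(\omega,t)$ at $\omega$. For $z\in\mathcal Z$, this gives

$$
V_\theta(z)\ge\tfrac12\|z-P(\theta)\|^2,\qquad\|P(\theta+\delta)-P(\theta)\|\le\|\delta\|_*,\tag{4}
$$

$$
V_{\theta+\delta}(z)\le V_\theta(z)+\langle\delta,P(\theta)-z\rangle+\tfrac12\|\delta\|_*^2.\tag{5}
$$

Also, $V_{\theta_0}\le B$ on $\mathcal Z$. By Assumptions (a) and (b), $\Phi_m(\cdot\,;z)$ is convex and

$$
\Phi_m(z';z)\le\langle g_m(z'),z'-z\rangle+\psi(z')-\psi(z).\tag{6}
$$

With $\Phi=\operatorname{avg}_m\Phi_m$, we have $\operatorname{Gap}(\hat z)=\max_{z\in\mathcal Z}\Phi(\hat z;z)$.

The next identity rearranges Lemma 1 of Bai and Bullins (2023).

**Lemma 5 (One Step).** *Let $z'=P(\theta\ominus\hat g)$ and $\theta^+=\theta\ominus\hat g'$. For all $z\in\mathcal Z$,*

$$
\eta\big[\langle\hat g',z'-z\rangle+\psi(z')-\psi(z)\big]=V_\theta(z)-V_{\theta^+}(z)-V_\theta(z')+V_{\theta^+}(z').
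$$

*Moreover, $V_{\theta^+}(z')\le\frac{\eta^2}2\|\hat g'-\hat g\|_*^2$.*

*Proof.* Evaluate $\Psi_{\theta^+}-\Psi_\theta=\eta(\langle\hat g',\cdot\rangle+\psi)$ at $z'$ and $z$, and subtract. For the inequality, apply (5) at the state $\theta\ominus\hat g$, whose minimizer is $z'$. ∎

The second part of the next lemma plays the role of the auxiliary sequence in Juditsky et al. (2011).

**Lemma 6 (Martingale Noise).** *Let $\delta_1,\dots,\delta_n$ be martingale differences with sum $\Xi$, and put $\Sigma=\frac12\sum_i\mathbb E\|\delta_i\|_*^2$. For fixed $\theta$ and $z$,*

$$
\mathbb EV_{\theta+\Xi}(z)\le V_\theta(z)+\Sigma.
$$

*For any predictable points $z_i\in\mathcal Z$,*

$$
\mathbb E\max_{z\in\mathcal Z}\sum_i\langle\delta_i,z-z_i\rangle\le B+\Sigma.
$$

*Proof.* Apply (5) to one increment at a time. Each linear term has mean zero, which proves the first claim.

For the second, replacing every $z_i$ by $z_0=P(\theta_0)$ leaves the expectation unchanged. Now use

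$$
\langle\Xi,z-z_0\rangle=V_{\theta_0}(z)+V_{\theta_0+\Xi}(z_0)-V_{\theta_0+\Xi}(z)\le B+V_{\theta_0+\Xi}(z_0)
$$

and the first claim. ∎

## B Complete Analysis of AveDualEx

### B.1 Proof of the Main Theorem

**Local schedule.** Put $\gamma=\eta K/2$, $S^m_r=\sum_{i<r}e^m_i$ and $\hat z^m=\frac1R\sum_r\bar z^m_r$. Then $\hat z^m-\hat z=S_R^m/R$ and $\gamma\lambda_r^m=S_r^m/64$. Hence

$$
\gamma\sum_r\langle\lambda^m_r,e^m_r\rangle=\frac1{128}\Big(\|S_R^m\|_2^2-\sum_r\|e^m_r\|_2^2\Big).
$$

Sum Lemma 2 over $r$. Using Jensen's inequality and $\|\cdot\|_2\le\|\cdot\|$, we obtain

$$
\gamma R\operatorname{avg}_m\Phi_m(\hat z^m;z)+\frac1{128}\operatorname{avg}_m\Big(\|S^m_R\|_2^2+\sum_r\|e^m_r\|^2\Big)\le B+\sum_r\mathcal N_r(z).\tag{7}
$$

The expression in large parentheses is at least $(\kappa^{-2}+R^{-1})\|S^m_R\|^2\ge\|S_R^m\|^2/\kappa_R^2$.

The functions $(\Phi-\Phi_m)(\cdot\,;z)$ are $\sqrt2\zeta$-Lipschitz and average to zero. Comparing their values at $\hat z^m$ and $\hat z$ gives

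$$
\Phi(\hat z;z)\le\operatorname{avg}_m\Phi(\hat z^m;z)\le\operatorname{avg}_m\Phi_m(\hat z^m;z)+\frac{\sqrt2\zeta}R\operatorname{avg}_m\|S^m_R\|.
$$

Multiply by $\gamma R$, apply (7), and use $\sqrt2\gamma\zeta s-s^2/(128\kappa_R^2)\le64\gamma^2\kappa_R^2\zeta^2$. This yields

$$
\gamma R\operatorname{Gap}(\hat z)\le B+64\gamma^2\kappa_R^2\zeta^2+\max_{z\in\mathcal Z}\sum_r\mathcal N_r(z).
$$

The quadratic noise terms have total expectation at most $4\eta\sigma^2\gamma R$. Order the samples by round, client and step, and apply Lemma 6 to the increments $\eta c_k\varepsilon^m_{r,k+1/2}/M$. The linear noise terms then contribute at most $B+\frac12\eta\sigma^2\gamma R$. Therefore

$$
\mathbb E\operatorname{Gap}(\hat z)\le\frac{4B}{\eta KR}+\frac92\eta\sigma^2+\frac{32\eta K\kappa_R^2\zeta^2}R.
$$

The stated step size gives (1).

**Pooled schedule.** Averaging $n$ samples need not divide the variance by $n$ in a general norm. We use a leave-one-out stability argument (Bousquet and Elisseeff, 2002) instead.

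Let $n=2MK$ and condition on the state $\theta$ at the start of a step. Write $z_0=P(\theta)$ and $\hat g=g(z_0)+\frac1n\sum_i\varepsilon_i$, where the errors $\varepsilon_i$ are independent and centered. Let $z'$ and $\theta^+$ be as in Lemma 5, and let $\theta^\circ=\theta\ominus g(z_0)$. Since $z'$ minimizes $\Psi_{\theta\ominus\hat g}$,

$$
V_{\theta^\circ}(z')\le\frac\eta n\sum_i\langle\varepsilon_i,P(\theta^\circ)-z'\rangle.
$$

Define $z^{(i)}$ like $z'$, but with $\varepsilon_i$ replaced by zero. It is independent of $\varepsilon_i$, and (4) gives $\|z^{(i)}-z'\|\le\eta\|\varepsilon_i\|_*/n$. In expectation we may replace $P(\theta^\circ)$ by $z^{(i)}$ in the $i$-th summand. Thus $\mathbb EV_{\theta^\circ}(z')\le\eta^2\sigma^2/n$.

By (4) and (5), $V_{\theta^\circ+\delta}\le2V_{\theta^\circ}+\|\delta\|_*^2$. Applying Lemma 6 to the second batch, conditionally on the first, gives

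$$
\mathbb EV_{\theta^+}(z')\le\mathbb EV_{\theta\ominus g(z')}(z')+\frac{\eta^2\sigma^2}{2n}\le\frac{5\eta^2\sigma^2}{2n}+\eta^2\beta^2\,\mathbb E\|z'-z_0\|^2.
$$

The last term is at most $\mathbb EV_\theta(z')$.

Sum Lemma 5 over $T=\lceil R/2\rceil$ steps, drawing the unused final batch for the analysis only. Apply (6), Jensen's inequality and the second part of Lemma 6 to get

$$
\eta T\,\mathbb E\operatorname{Gap}(\hat z)\le2B+\frac{3T\eta^2\sigma^2}n.
$$

Hence $\mathbb E\operatorname{Gap}(\hat z)\le\frac{4B}{\eta R}+\frac{3\eta\sigma^2}{2MK}$, which gives (2). ∎

### B.2 Helping Lemmas

*Proof of Lemma 1.* With $\bar z=P(\bar\theta)$ fixed, $V_\theta(z)-V_\theta(\bar z)=\Psi_\theta(z)-\Psi_\theta(\bar z)$ is affine in $\theta$. Its average over the $\theta_i$ is its value at $\bar\theta$, which is $V_{\bar\theta}(z)$. ∎

*Proof of Lemma 2.* Fix a client and a round. Drop these indices from the iterates and errors, write $V_k=V_{\theta^m_{r,k}}$, and let $z_K=P(\theta^m_{r,K})$.

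The multiplier cancels in the difference of the two vectors used in a step. The final term of Lemma 5 is therefore at most

$$
\eta^2\beta^2\|z_{k+1/2}-z_k\|^2+\eta^2\|\varepsilon_{k+1/2}-\varepsilon_k\|_*^2.
$$

Using (4), (6) and $\eta\beta\le\frac12$, we get

$$
\begin{aligned}
\eta\big[\Phi_m(z_{k+1/2};z)+\langle\lambda_r^m,z_{k+1/2}-z\rangle\big]\le{}&V_k(z)-V_{k+1}(z)-\tfrac14\|z_{k+1/2}-z_k\|^2\\
&+\eta^2\|\varepsilon_{k+1/2}-\varepsilon_k\|_*^2+\eta\langle\varepsilon_{k+1/2},z-z_{k+1/2}\rangle.
\end{aligned}
$$

Multiply by $c_k$, sum over $k$, and average over $m$. By Jensen's inequality and $\operatorname{avg}_m\lambda^m_r=0$, the resulting left side is at least the left side of the lemma. On the right,

$$
\sum_{k<K}c_k(V_k-V_{k+1})=V_{\theta_r}-\frac1{K+1}\sum_{k=0}^KV_k.
$$

Put $z^+=P(\theta_{r+1})$. By Lemma 1 and (4), the right side is at most $V_{\theta_r}(z)-V_{\theta_{r+1}}(z)-\operatorname{avg}_mD_m+\mathcal N_r(z)$, where

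$$
D_m=\frac1{2(K+1)}\sum_{k=0}^K\|z_k-z^+\|^2+\frac14\sum_{k<K}c_k\|z_{k+1/2}-z_k\|^2.
$$

Since $c_k/K\le1/(K+1)$,

$$
\|\bar z^m_r-z^+\|^2\le\frac4K\sum_{k<K}c_k\big(\|z_{k+1/2}-z_k\|^2+\|z_k-z^+\|^2\big)\le16D_m.
$$

Finally, $\operatorname{avg}_m\|e_r^m\|^2\le4\operatorname{avg}_m\|\bar z^m_r-z^+\|^2\le64\operatorname{avg}_mD_m$. ∎

## C Complete Analysis of the Lower Bounds

### C.1 Proofs of Theorems 2 and 3

Given an instance from Lemma 4, replace $f_m(z)$ by $\mu\alpha f_m(z/\alpha)$ and scale the domain by $\alpha$. Gradients and oracle errors are multiplied by $\mu$, smoothness by $\mu/\alpha$, and the gap by $\mu\alpha$. We always take $\sigma_0=\sigma/(2\mu)$.

*Proof of Theorem 2.* Use the first chain of Lemma 3 and $\alpha=\sqrt{B/(72N)}$. Then $\frac12\|z-z'\|^2\le B$ on $\mathcal Z$. If $\mu\le\mu_0:=\beta\alpha/(8L)$, the operators are $\beta$-Lipschitz and have norm at most $\beta\sqrt B/2$ on $\mathcal Z$. The oracle error is at most $\sigma/2$, so the claimed gradient bound holds.

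The expected gap is at least $\mu\alpha/8$. The three cases give the following bounds, with (ii) omitted when $\zeta=0$.

| Case | Choice of $\mu$ | Lower bound, up to a constant |
|---|---|---|
| (i) | $\mu_0$ | $\beta B/(KR)$ |
| (ii) | $\min\{\mu_0,\zeta/(4L\sqrt N)\}$ | $\min\{\beta B/R,\ \zeta\sqrt B/R\}$ |
| (iii) | $\min\{\mu_0,\sigma/(256L\sqrt K)\}$ | $\min\{\beta B/R,\ \sigma\sqrt B/\sqrt{KR}\}$ |

The statistical term follows from the standard two-point argument. Let $T=2MKR$, $\delta=1/(4\sqrt T)$ and $\mathcal X=\mathcal Y=[-\sqrt B/2,\sqrt B/2]$. Take $f_\pm(x,y)=\pm\sigma\delta x/2$. The oracle's $x$-component takes values in $\{-\sigma/2,\sigma/2\}$ with the correct mean, and its $y$-component is zero.

The two laws of all replies have Kullback-Leibler divergence $T\delta\log\frac{1+\delta}{1-\delta}\le\frac14$. By Pinsker's inequality, for one of the two signs, $\pm\hat x\ge0$ has probability at least $\frac14$ under $f_\pm$. On that event the gap is at least $\sigma\delta\sqrt B/4$. This gives order $\sigma\sqrt B/\sqrt{MKR}$.

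The four rates sum to at least $\mathcal E$. Choose the construction with the largest one. ∎

*Proof of Theorem 3.* Use the second chain in case (iii), with

$$
\alpha=\frac D{4N^{3/2}},\qquad\mu=\min\left\{\frac{\beta\alpha}{8L},\frac\sigma{256L\sqrt K}\right\}.
$$

By (9) below, the instance is a convex function of $x$ minus a positive multiple of $\|y\|^2$. The convex function is $\beta$-smooth and has a global minimizer of norm at most $2\rho\alpha=D$.

Run a minimization algorithm with $y=0$, giving it the $x$-components of the replies. Its suboptimality equals $\operatorname{Gap}(\hat x,0)$, whose expectation is at least $3\mu\alpha N/16$. Substituting $N=2R$ proves the theorem. ∎

### C.2 Constructing the Chains: Proof of Lemma 3

Let $\operatorname{hub}(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-\frac12$ for $t\ge1$. It is convex and nondecreasing.

For a function with Lipschitz gradient, convexity in a group of variables follows by mollification once the corresponding Hessian block is positive semidefinite almost everywhere. We use this fact twice.

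**Step 1: a gated saddle link.** Consider consecutive blocks $u=(p,q)$ and $u'=(p',q')$. Their hidden coordinates are $s=(a,b)$ and $s'=(a',b')$, and $w=(w^x,w^y)$ is the remainder of $u$. Start from

$$
Q(s,s')=b'(a-a')+\tfrac12(a-a')^2-\tfrac12(b-b')^2.
$$

The part of $Q$ that couples the two blocks is the bilinear form $Q_\times(s,s')=(a+b)b'-aa'$. We will cancel it when $u$ is unaligned.

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,\frac13]$ and to $0$ on $[\frac12,\infty)$. Define

$$
\Gamma_1(s,s',w)=Q_\times(s,s')\,\chi\left(\frac{\|s\|^2+\|s'\|^2}{\|w\|^2}\right),
$$

with value $0$ when $w=0$. This function is homogeneous of degree two and smooth away from the origin. On its support we may normalize to $\|w\|=1$, where both factors and their first two derivatives are bounded independently of $n$. Hence $\nabla\Gamma_1$ is $\Lambda$-Lipschitz for an absolute constant $\Lambda\ge1$.

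Set $\Gamma(s,s',w)=2\Lambda\,\Gamma_1(s,s'/(2\Lambda),w)$. Its second derivative in a direction $(\dot s,\dot s',\dot w)$ has absolute value at most

$$
2\Lambda^2(\|\dot s\|^2+\|\dot w\|^2)+\tfrac12\|\dot s'\|^2.\tag{8}
$$

To restore convexity, let $C(a,w)$ be half the squared distance from $(a,w)$ to the cone $\{a\ge\|w\|\}$. It is convex with $1$-Lipschitz gradient. Where $|a|<\|w\|$, it equals $\frac14(\|w\|-a)^2$, so its second directional derivative there is at least

$$
\tfrac12\big(\dot a-\langle w/\|w\|,\dot w\rangle\big)^2\ge\tfrac14\dot a^2-\tfrac12\|\dot w\|^2.
$$

With $A=4+8\Lambda^2$, define

$$
\widehat H(u,u')=Q(s,s')-\Gamma(s,s',w)+A\big[C(a,w)-C(b,w)+\|w^x\|^2-\|w^y\|^2\big].
$$

This function is homogeneous of degree two, and its gradient is Lipschitz with an absolute constant.

We check convexity in $(p,p')$. In such a direction only $a$, $a'$ and $w^x$ move.

- Where $\|s\|>\|w\|$, the function $\Gamma$ vanishes. The second derivative is at least $(\dot a-\dot a')^2+A\|\dot w\|^2\ge0$.
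- Where $\|s\|<\|w\|$, use (8), the bound on $C$, and $(\dot a-\dot a')^2\ge\frac12(\dot a')^2-\dot a^2$. The second derivative is at least
$$
\left(\tfrac A4-1-2\Lambda^2\right)\dot a^2+\left(\tfrac A2-2\Lambda^2\right)\|\dot w\|^2\ge0.
$$

The same computation for $-\widehat H$, with $(b,b',w^y)$ in place of $(a,a',w^x)$, proves concavity in $(q,q')$.

If $u\ne0$ is unaligned, then $\|s\|^2\le\frac13\|w\|^2$. Hence $\nabla_{s'}\Gamma(s,0,w)=\nabla_{s'}Q(s,0)$, and so $\nabla_{u'}\widehat H(u,0)=0$. At the origin, the whole gradient vanishes by homogeneity.

**Step 2: bounding the gradient.** Write $\mathbf p=(p,p')$ and $\mathbf q=(q,q')$. Let $\vartheta$ be a smooth radial cutoff with a fixed profile and values in $[0,1]$. It equals $1$ on the ball of radius $3$ and $0$ outside the ball of radius $4$.

Let $W(\mathbf p)=\operatorname{hub}(\|\mathbf p\|/2-1)$. This function is convex, has bounded Lipschitz gradient, and vanishes for $\|\mathbf p\|\le2$. For $3<\|\mathbf p\|<4$, it satisfies $\nabla^2W\succeq\frac1{12}I$.

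The gradient of $\vartheta(\mathbf p)\vartheta(\mathbf q)\widehat H$ is bounded by, and Lipschitz with, some absolute constant $\Lambda'$. Set

$$
H=\vartheta(\mathbf p)\vartheta(\mathbf q)\widehat H+12\Lambda'\big[W(\mathbf p)-W(\mathbf q)\big].
$$

For $\|\mathbf p\|<3$ or $\|\mathbf p\|>4$, the first term is locally convex in $\mathbf p$. In between, the curvature of $W$ compensates for it. Thus $H$ is convex in $\mathbf p$, and likewise concave in $\mathbf q$.

Since $\|w^x\|^2=\|p\|^2-a^2$ and $\|w^y\|^2=\|q\|^2-b^2$, the hidden vectors enter only through $s$ and $s'$. So $H$ satisfies (C1). The gradients of the radial functions with respect to $u'$ vanish at $u'=0$, so (C2) is preserved.

**Step 3: the saddle chain.** Fix a unit vector $v_0$. Put $H_0(u_1)=H((v_0,v_0),u_1)$, $H_j=H$ for $1\le j<N$, and $H_N(u_N)=\operatorname{hub}(a_N)$. Let $u_j^*=(v_j,v_j)$, so that $\|u^*\|=\sqrt{2N}$.

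At $u^*$, each copy of $H$ has the same gradient as $Q$. Its only nonzero partial derivatives are $\partial_a=1$ and $\partial_{a'}=-1$. After cancellation, the gradient of $h-H_N$ is $-v_N$ in the variable $p_N$ and zero elsewhere. Since $\operatorname{hub}'(1)=1$, we have $\nabla h(u^*)=0$.

If $u_N=0$, convexity and concavity of $h-H_N$ give

$$
h(p,q^*)-h(p^*,q)\ge1+\operatorname{hub}(0)-\operatorname{hub}(1)=\tfrac12.
$$

This proves (C3).

**Step 4: the convex chain.** Put $r_j=\sqrt{1+\|w^x_j\|^2}$ and $a_{N+1}=0$. Take $H_0=-a_1$ and

$$
H_j=\operatorname{hub}(1+r_j+a_{j+1}-a_j)+a_j-a_{j+1},\qquad1\le j\le N.
$$

These links are convex and satisfy (C1) with an absolute constant. If $u_j$ is unaligned and $u_{j+1}=0$, then $a_j\le r_j$, so $\operatorname{hub}$ has slope $1$ at its argument. This gives (C2).

The linear terms telescope, leaving $h=\sum_{j=1}^N\operatorname{hub}(1+r_j+a_{j+1}-a_j)\ge0$. This vanishes at $p_j^*=2(N+1-j)v_j$, $q^*=0$, a point of norm at most $2N^{3/2}$. If the last $N/2$ blocks are zero, each of the last $N/2$ summands equals $\frac32$. This proves (C3). ∎

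### C.3 Hiding the Chains: Proof of Lemma 4

**The functions.** In cases (i) and (iii), let $h_m=h$. In case (ii), give $\lceil M/2\rceil$ clients the sum of the even links, and give the others the sum of the odd links. Multiply each sum by $M$ divided by the size of its group, a factor of at most $3$.

In all cases, $\operatorname{avg}_mh_m=h$. The operator $F_m=(\nabla_ph_m,-\nabla_qh_m)$ is $6L$-Lipschitz and has norm at most $6L\sqrt N$. It differs from $F=\operatorname{avg}_mF_m$ by at most $4L\sqrt N$. Each block of $F$ has norm at most $2L$.

Independently, draw uniform unit vectors $v_j\in\mathbb R^n$ and uniform matrices $U_j\in\mathbb R^{d\times n}$ with orthonormal columns. We choose $n$ and $d$ at the end. Put $U=\operatorname{diag}(U_1,\dots,U_N)$ and

$$
\epsilon=\frac1{16\rho^2},\qquad J=\frac{36L\sqrt N}\epsilon,\qquad\pi(x)=\frac x{\sqrt{1+\|x\|^2/J^2}}.
$$

The map $\pi$ is a bijection onto the open ball of radius $J$. Direct differentiation shows that $\|D\pi\|\le1$ and that $D\pi$ is $(6/J)$-Lipschitz. For $x,y\in\mathbb R^{dN}$, define

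$$
u(z)=(U^\top\pi(x),U^\top\pi(y)),\qquad f_m(z)=h_m(u(z))+\frac\epsilon2\big(\|x\|^2-\|y\|^2\big).\tag{9}
$$

The curvature of $\pi$ contributes at most $6L\sqrt N\cdot6/J=\epsilon$ to the Hessian. Thus $f_m$ is convex-concave, and $g_m$ is Lipschitz with constant $6L+2\epsilon\le8L$. The claimed bounds on $\|g_m\|$ and $\|g_m-g\|$ follow from those on $F_m$.

Let $z^\circ=(\pi^{-1}(Up^*),\pi^{-1}(Uq^*))$. Since $J\ge2\rho$, we have $\|z^\circ\|\le2\rho$. Writing $(p,q)=u(z)$,

$$
f(x,y^\circ)-f(x^\circ,y)=h(p,q^*)-h(p^*,q)+\frac\epsilon2\big(\|z\|^2-\|z^\circ\|^2\big).\tag{10}
$$

At a saddle point of $f$ on $\mathcal Z$, the left side is nonpositive and the difference of $h$-values is nonnegative. That point therefore has norm at most $2\rho$. It is interior, hence a global saddle point, and so $\operatorname{Gap}\ge0$ everywhere.

Set

$$
T=2MKR,\qquad\delta=\frac1{8T},\qquad\tau=\min\left\{\frac1{16LN},\frac{\delta\sigma_0}{12L\sqrt N}\right\}.
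$$

By (10) and (C3),

$$
\|u_j(z)\|\le\tau\ \text{ for all }j>N/2\quad\Longrightarrow\quad\operatorname{Gap}(z)\ge\Delta-2LN\tau-\tfrac18\ge\frac\Delta2.\tag{11}
$$

**The oracle.** For a query $z$, let $u=u(z)$. Obtain $\bar u$ by zeroing every block of norm at most $\tau$. With the convention $\bar u_{N+1}=0$, let $I$ be the smallest $i\ge1$ such that $\bar u_i$ is unaligned and all later blocks are zero.

In case (iii), let $\nu$ be a centered Gaussian vector supported on those of the blocks $I-1$ and $I$ that exist. Its coordinates there are independent with variance $\varsigma^2=\sigma_0^2/(64n)$. In the other cases, let $\nu=0$. With an independent coin $Y\sim\operatorname{Bernoulli}(\delta)$, form

$$
\widehat F=F_m(\bar u)+\frac Y\delta\big(F_m(u)-F_m(\bar u)\big)+\nu\,\mathbf 1\{\|\nu\|\le\sigma_0/2\}.
$$

The oracle returns

$$
g_m(z;\xi)=\big(D\pi(x)^\top U\widehat F_p,\ D\pi(y)^\top U\widehat F_q\big)+\epsilon z.\tag{12}
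$$

It is unbiased because $\nu$ is symmetric. Its error is at most $6L\tau\sqrt N/\delta+\sigma_0/2\le\sigma_0$.

**An idealized run.** Fix an algorithm. We couple its actual run to an idealized run with the same seed, instance and underlying random draws. The idealized oracle sets $Y=0$, does not truncate $\nu$, and first erases certain blocks of $\bar u$ by setting them to zero. Number the rounds $1,\dots,R$.

- **Case (i).** At a client's $t$-th query overall, erase the blocks $j\ge t$. By (C2), $\widehat F$ is supported on blocks $j\le t$.
- **Case (ii).** In round $r$, erase the blocks $j>2r-1$ for clients with even links, and the blocks $j>2r$ for clients with odd links. None of the client's links crosses this cut. By (C2), $\widehat F$ vanishes on the erased blocks.
- **Case (iii).** In round $r$, erase the blocks $j>r$ of $\bar u$, and also those of $\widehat F$. If $\bar u_r\ne0$, use $I=r$. Otherwise compute $I$ as before, which gives $I\le r$.

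In case (iii), the retained blocks of $F(\bar u)$ are, up to sign, derivatives of $h$ restricted to $\{u_j=0\text{ for }j>r\}$. By (C1), the first $r$ rounds therefore involve no $v_j$ with $j>r$.

By induction over the calls, each idealized query is independent of $U_j$ for every block $j$ erased from it. The idealized output is independent of $U_j$ for every $j>N/2$.

Consider four bad events, defined in terms of the idealized run and the shared draws.

1. *Some coin $Y$ equals $1$.* This has probability at most $T\delta=\frac18$.
2. *Some $\nu$ has norm above $\sigma_0/2=4\sqrt n\,\varsigma$.* Each $\nu$ has at most $4n$ nonzero coordinates. Gaussian concentration bounds the probability by $Te^{-2n}$.
3. *An erased block of a query, or a block $j>N/2$ of the output, has $\|u_j\|>\tau$.* By independence, each such block satisfies $\mathbb E\|u_j\|^2\le2nJ^2/d$. Markov's inequality bounds the probability by $2(T+1)NnJ^2/(d\tau^2)$.
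4. *In case (iii), some query in some round $r$ has $\bar u_r$ aligned.* Lemma 7 below bounds the probability by $MR\sqrt{8K}\,e^{-n/32}$.

Choose $n$, and then $d$, so that each bound is at most $\frac18$.

Outside these events, erasing changes no $\bar u$. In case (iii), the two definitions of $I$ agree, and (C2) shows that $F(\bar u)$ already vanishes beyond block $r$. The two runs then coincide call by call, and the output satisfies the premise of (11).

This happens with probability at least $\frac12$. The expected gap, averaged over $U$ and the $v_j$, is therefore at least $\Delta/4$. Some fixed instance attains this bound. ∎

**Lemma 7 (No Client Opens a Gate).** *In the idealized run for case (iii), fix a client and a round $r$. The probability that one of its $2K$ queries in this round has $\bar u_r$ aligned is at most $\sqrt{8K}\,e^{-n/32}$.*

*Proof.* Condition on the seed, on $U$, on all $v_j$ with $j\ne r$, and on the draws of earlier rounds. This fixes the history before round $r$, while $v=v_r$ remains uniform. Let $\mathbb P_v$ be the law of the client's sequence of vectors $\widehat F$ in this round. By (12), its queries are functions of that sequence which do not involve $v$.

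Given a query, the index $I$ does not depend on $v$. There are two possibilities.

- If $I<r$, then $\bar u_r=0$ and $\bar u_{r-1}$ is unaligned. By (C2), block $r$ of $F(\bar u)$ vanishes. By (C1), the earlier blocks do not depend on $v$.
- If $I=r$, only blocks $r-1$ and $r$ of the reply can depend on $v$. On these blocks, $\widehat F$ is an isotropic Gaussian with coordinate variance $\varsigma^2$ and a mean of squared norm at most $8L^2$.

Define a reference law $\mathbb P_0$ by replacing this mean with zero whenever $I=r$. Then $\mathbb P_0$ does not depend on $v$.

Under $\mathbb P_0$, the likelihood ratio of one reply has conditional second moment at most $\exp(8L^2/\varsigma^2)$. Iterating over the $2K$ replies and using $\sigma_0\ge128L\sqrt K$ gives

$$
\mathbb E_0\left(\frac{d\mathbb P_v}{d\mathbb P_0}\right)^2\le\exp\left(\frac{1024KL^2n}{\sigma_0^2}\right)\le e^{n/16}.
$$

Let $\mathcal A_v$ be the event that some query has $\bar u_r$ aligned with $v$. For a fixed unit vector $e_1$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives $\Pr(|\langle v,e_1\rangle|>\frac12)\le2e^{-n/8}$. Each query offers two vectors, so $\mathbb E_v\mathbb P_0(\mathcal A_v)\le8Ke^{-n/8}$. By the Cauchy-Schwarz inequality,

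$$
\mathbb E_v\mathbb P_v(\mathcal A_v)\le\big(e^{n/16}\cdot8Ke^{-n/8}\big)^{1/2}=\sqrt{8K}\,e^{-n/32}.\qquad∎
$$
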